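\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\B}{\mathsf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Contextual Stochastic Block Model: Thresholds with\\ General Covariates and Arbitrary Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse contextual stochastic block model with independent labels and isotropic Gaussian covariates, Lu and Sen located the threshold for detection and weak recovery at $\lambda^2+\mu^2/\gamma=1$. We extend their theorem to covariates from general smooth families, to labels with an arbitrary law, and to arbitrary additional side information. Both tasks can be solved when $(\lambda^2+\kappa)\chi>1$, where $\kappa$ is determined by the Fisher information of the covariates and $\chi$ measures the pairwise correlations of the labels given the side information. We prove a converse under a sub-Gaussian condition on the overlap. The two bounds coincide for Ising labels with summable squared correlations on bounded-degree forests, and on all bounded-degree graphs at high temperature. In these models, which include the original one, we also settle the critical point: detection is possible there and weak recovery is not. All results hold for any fixed number of correlated layers.
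\end{abstract}

\section{Introduction}

A network is seldom the only evidence about its communities. The vertices carry attributes, and their labels may be tied together by geography, by ancestry, or by another data set. The \emph{contextual stochastic block model} \cite{YS,DSMM} is the standard setting in which to measure the value of such evidence. Uniform labels $\sigma\in\{\pm1\}^n$ generate a graph in which $\{i,k\}$ is an edge with probability $(d+\lambda\sqrt d\,\sigma_i\sigma_k)/n$. They also generate an $n\times p$ covariate matrix $\sqrt{\mu/n}\,\sigma u^\top+Z$, where $u$ and $Z$ are standard Gaussian. Confirming a conjecture from \cite{DSMM}, Lu and Sen \cite{LS} proved that, for $d>1$ and $n/p\to\gamma$, detection and weak recovery are possible if $\lambda^2+\mu^2/\gamma>1$ and impossible if $\lambda^2+\mu^2/\gamma<1$. Gong, Huang and Li \cite{GHL} extended this to several graphs whose labels are noisy copies of $\sigma$.

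Both theorems concern Gaussian covariates and labels that are independent from vertex to vertex, and both exclude the critical point. We study the following model instead.

There is a fixed number $m$ of \emph{layers}, each with $n$ sites; the reader may keep $m=1$ in mind. Layer $a$ has labels $\sigma^a\in\{\pm1\}^n$, and $\sigma=(\sigma^1,\dots,\sigma^m)$. We observe \emph{side information} $W$, and \emph{the joint law of $(\sigma,W)$ is arbitrary}. Given $(\sigma,W)$, each layer produces a graph and an array of covariates, all independently. We describe them with the layer index suppressed. The graph is drawn as above, with any fixed $d>0$ and $|\lambda|\le\sqrt d$. For the covariates we draw $u_j=\sqrt{\mu_j}\,\xi_j$ for $j\le p$, and then independent entries
\[
B_{ij}\sim P^{j}_{\sigma_iu_j/\sqrt n},\qquad i\le n,\ j\le p .
\]
We make two assumptions.
\begin{itemize}
\item[(A1)] Each family $(P^j_t)_{t\in\mathbb R}$ comes from a fixed finite list. For each family in the list, $P_t\ll P_0$ for small $t$, and $dP_t/dP_0=1+tf+t^2g+O(|t|^3)$ in $L^2(P_0)$, with Fisher information $I=\int f^2dP_0>0$.
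\item[(A2)] The $\xi_j$ are i.i.d.\ with a fixed symmetric law of variance one, and $\E e^{t\xi_j}\le e^{t^2/2}$. The $\mu_j$ are uniformly bounded, and
\[
\frac1n\sum_{j\le p}(I_j\mu_j)^2\longrightarrow\kappa<\infty .
\]
\end{itemize}
Assumption (A1) covers Gaussian, logistic and Student noise, and Bernoulli and Poisson entries in their natural parameter, with or without random missingness. Nothing further is assumed about $p=p_n$. The \emph{strength} of layer $a$ is $s_a=\lambda_a^2+\kappa_a$. We assume $s_a>0$ and write $S=\diag(s_a)$.

The paper makes three contributions.
\begin{itemize}
\item[(i)] We give a sufficient condition for detection and weak recovery that applies to every law of $(\sigma,W)$. The algorithms run in polynomial time and use $W$ only through a matrix of estimated pairwise correlations.
\item[(ii)] We prove a converse, and show that it matches for two classes of dependent labels. The resulting formula contains the thresholds of \cite{LS} and \cite{GHL}.
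\item[(iii)] For these classes we decide both problems at the critical point, where their answers differ.
\end{itemize}

\subsection{Main Results}

Let $\mathrm H_1$ be the model above. Under $\mathrm H_0$, the pair $(\sigma,W)$ has the same law, but every $\lambda_a$ and every $\mu_j$ is replaced by zero. Let $\PP_1$ and $\PP_0$ be the corresponding laws of the observed data. We write $\|\cdot\|$ for the Euclidean and operator norms, and $K^{ab}$ for the $n\times n$ blocks of an $mn\times mn$ matrix $K$.

\begin{definition}[Kernels]
A \emph{kernel} is a sequence of symmetric $mn\times mn$ matrices $K=K(W)$ with uniformly bounded operator norm. Its signal and noise matrices are
\[
\M(K)_{ab}=\frac{\sqrt{s_as_b}}n\langle\sigma^a,K^{ab}\sigma^b\rangle,\qquad
\V(K)_{ab}=\frac{\sqrt{s_as_b}}n\|K^{ab}\|_F^2 .
\]
A number $c>0$ is \emph{attainable} if some kernel satisfies $\lambda_{\max}(\V(K))\le c\le\lambda_{\max}(\M(K))$ with probability tending to one. We let $\varrho_-$ be the supremum of the attainable numbers.
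\end{definition}

If $\lambda_{\max}(\M(K))\ge x>0$ and $\lambda_{\max}(\V(K))\le y$ with probability tending to one, then $(x/y)K$ attains $x^2/y$. In particular every $c\in(0,\varrho_-)$ is attainable. The natural kernel is $\Gamma=\E[\sigma\sigma^\top\mid W]$, for which $\E[\M(\Gamma)\mid W]=\V(\Gamma)$. For example, suppose that $m=1$, that $\|\Gamma\|$ is bounded, and that $\langle\sigma,\Gamma\sigma\rangle/n$ and $\|\Gamma\|_F^2/n$ both converge in probability to $\chi$. Then $\varrho_-\ge(\lambda^2+\kappa)\chi$.

For the converse, let $\sigma$ and $\tau$ be conditionally independent copies of the labels given $W$, and put
\[
Q(\sigma,\tau)=\frac1n\sum_as_a\langle\sigma^a,\tau^a\rangle^2,\qquad
\varrho_+=\inf\Big\{c>0:\ \sup_n\E e^{Q(\sigma,\tau)/2c}<\infty\Big\}.
\]
Our algorithms may be randomized. They know the model parameters and receive suitable kernels as input.

\begin{theorem}[Detection]\label{thm:det}
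If $\varrho_+<1$, then $\PP_1$ is contiguous to $\PP_0$. If $\varrho_-\ge1$, then $\PP_0$ and $\PP_1$ are asymptotically singular, and there is a consistent polynomial-time test.
\end{theorem}

\begin{definition}[Weak Recovery]
An estimator $\hat\sigma\in[-1,1]^{mn}$ achieves weak recovery if, under $\mathrm H_1$, the quantity $n^{-1}\sum_a\E|\langle\sigma^a,\hat\sigma^a\rangle|$ is bounded away from zero as $n\to\infty$. Weak recovery is impossible if this quantity tends to zero for every estimator.
\end{definition}

\begin{theorem}[Weak Recovery]\label{thm:rec}
If $\varrho_+<1$, then weak recovery is impossible. If $\varrho_->1$, then it can be achieved in polynomial time.
\end{theorem}

The next theorem identifies models in which these conditions meet.

\begin{theorem}[Sharpness]\label{thm:sharp}
Suppose that $W$ is trivial and that $\sigma$ has the Ising law proportional to $\exp(\sum_{\{i,k\}\in\mathcal G}J_{ik}\sigma_i\sigma_k)$, where $\mathcal G$ is a known graph of degree at most $\Delta$ on the $mn$ sites. Assume one of the following:
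\begin{itemize}
\item[(a)] $\mathcal G$ is a forest, and the couplings $J_{ik}\in[-\infty,\infty]$ are arbitrary;
\item[(b)] $\mathcal G$ is arbitrary, and $|J_{ik}|\le J_0$ for a sufficiently small constant $J_0=J_0(\Delta,m)>0$.
\end{itemize}
With $\Gamma=\E\sigma\sigma^\top$, assume also that
\begin{equation}\label{eq:summable}
\chi^{(n)}_{ab}:=\frac1n\|\Gamma^{ab}\|_F^2\to\chi_{ab}<\infty,\qquad
\lim_{r\to\infty}\limsup_{n\to\infty}\frac1n\sum_{\mathrm{dist}(i,k)>r}\Gamma_{ik}^2=0 .
\end{equation}
Then
\[
\varrho_-=\varrho_+=\varrho:=\lambda_{\max}(S^{1/2}\chi S^{1/2}).
\]
Consistent testing is possible if and only if $\varrho\ge1$, and weak recovery is possible if and only if $\varrho>1$. If $\varrho>1$ and $\chi$ is irreducible, every layer is weakly recovered.
\end{theorem}

Taking $m=1$ and $\mathcal G$ empty gives the following.

\begin{corollary}\label{cor:iid}
For uniform labels, $\PP_1$ is contiguous to $\PP_0$ if $\lambda^2+\kappa<1$, and the two are asymptotically singular otherwise. Weak recovery is possible if and only if $\lambda^2+\kappa>1$.
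\end{corollary}

The model of \cite{LS} has $I_j=1$ and $\mu_j=\mu$, so $\kappa=\mu^2/\gamma$. Logistic noise of unit variance gives $\kappa=(\pi^2/9)^2\mu^2/\gamma$. If the labels form a Markov chain along a known ordering, with $\E\sigma_i\sigma_{i+1}=\rho$ and $|\rho|<1$, then $\varrho=(\lambda^2+\kappa)(1+\rho^2)/(1-\rho^2)$. In \cite{GHL}, $\mathcal G$ is a union of stars with edge correlation $\rho$, whose centers form a layer $0$. There $\chi_{aa}=1$, $\chi_{0a}=\rho^2$ and $\chi_{ab}=\rho^4$ for distinct $a,b\ge1$. So $\varrho<1$ exactly when
\[
\max_{a\ge1}(1-\rho^4)s_a<1\quad\text{and}\quad s_0+\sum_{a\ge1}\frac{\rho^4s_a}{1-(1-\rho^4)s_a}<1,
\]
which is their threshold.

\begin{remark}[Unknown covariance]\label{rem:cov}
The side information need not be local. Take $m=1$ and $\kappa=0$. Let $W$ be an $n\times p$ matrix with independent rows $\mathcal N(\sigma_i\nu,\Sigma)$, where $\nu$ and $\Sigma\succ0$ are \emph{unknown}, $n/p\to\gamma>1$, and $r=\nu^\top\Sigma^{-1}\nu/(1+\nu^\top\Sigma^{-1}\nu)$ is a given constant. Then weak recovery is achievable in polynomial time as soon as
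\[
\lambda^2\big(1+(\gamma-1)r^2\big)>1 .
\]
To see this, let $\Pi$ project onto the column span of $W$. The span is unchanged by invertible column operations, so we may assume that $\Sigma=\Id$ and that $\nu$ lies along the first axis. The last $p-1$ columns asymptotically capture a fraction $1/\gamma$ of $\|\sigma\|^2$, and the first captures a fraction $r$ of the rest. Hence, for $K=(1-r)\Id+\gamma r\Pi$, both $\M(K)$ and $\V(K)$ converge in probability to $\lambda^2(1+(\gamma-1)r^2)$. We claim no converse in this example.
\end{remark}

\begin{remark}
Some hypothesis is needed for $\varrho_-$ to be the threshold. Let $m=1$ and let $\sigma$ be a uniform row of a Hadamard matrix. Then $\E\M(K)^2\le s\V(K)$, so $\varrho_-=s$. Yet for every $\lambda\neq0$, comparing the $n$ rows with the graph identifies $\sigma$.
\end{remark}

\subsection{Related Literature}

The threshold for the graph alone is due to Mossel, Neeman and Sly \cite{MNS1,MNS2} and Massouli\'e \cite{Mas}. The contextual model was analyzed at large degree in \cite{DSMM}, and its multilayer versions at large degree in \cite{MN,YLS}. At bounded degree, the closest works are \cite{LS} and \cite{GHL}. In the Gaussian model, singularity at the critical point could also be extracted from the limit theorem for cycles in \cite{LS}.

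Several ingredients of our formula have counterparts elsewhere. That non-Gaussian noise acts through its Fisher information, and that one should apply the score entrywise, is known for spiked matrices \cite{LKZ,PWBM}. Aubin et al.\ \cite{ALMKZ} use the covariance of a generative prior to precondition a spectral method. Yang, Sen and Lu \cite{YSL} obtain a sharp spectral threshold for Gaussian matrices with correlated spikes, and show that it is information-theoretically optimal for a class of priors. The factor $(1+\rho^2)/(1-\rho^2)$ was predicted by Ghasemian et al.\ \cite{GZCMP} for labels that drift in time. Davis, D\'iaz and Wang \cite{DDW} give evidence that, without a graph, the mixture of Remark~\ref{rem:cov} is computationally hard to cluster when $n\asymp p$. We know of no earlier bounded-degree result that allows arbitrary side information.

\subsection{Technical Contributions}

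The algorithms of \cite{LS,GHL} follow \cite{Mas,HS} in summing over self-avoiding walks. We use walks that alternate a step in the data with a step in the kernel $K$. A kernel can be dense and have entries of both signs, so that taking absolute values may raise its norm from $O(1)$ to $\sqrt n$. Bounds that count the ways in which two walks intersect lose exactly this cancellation.

We therefore leave the vertices of a walk unconstrained. We divide the \emph{edges and covariates} among $O(\log n)$ colors, and let a walk use each color at most once. The resulting statistic is multilinear in independent matrices. Its variance is bounded by a sum of products of traces, as in the genus expansion of random matrix theory, and these can be estimated by operator norms. The colors also permit evaluation in polynomial time, by the dynamic program of \cite{AYZ} that was brought to block models in \cite{HS}.

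The lower bounds use the truncated second moment method \cite{PWBM,LS}. For sharpness we need the overlap to be sub-Gaussian with its own variance. Such an inequality is proved for stars in \cite{GHL}. We derive a strict version from the Lee--Yang theorem, following Newman \cite{New}, and from a cluster expansion.

\medskip\noindent\textbf{Organization:} Section~\ref{sec:det} proves Theorem~\ref{thm:det}, apart from moment estimates supplied in Section~\ref{sec:cycles}. Sections~\ref{sec:below} and~\ref{sec:walks} prove Theorem~\ref{thm:rec}, and Section~\ref{sec:ising} proves Theorem~\ref{thm:sharp}. Constants $C$ do not depend on $n$ and may change between occurrences. Vectors and matrices belonging to one layer are padded with zeros when necessary, and $(N)_k=N(N-1)\cdots(N-k+1)$.

\section{Detection}\label{sec:det}

We begin with the second moment estimate behind both lower bounds.

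\begin{lemma}\label{lem:pair}
For every $\delta>0$ there is an event $\mathcal U$, depending only on the latent vectors $u$ and of probability tending to one, with the following property. Let $L_\sigma$ be the density of the graphs and covariates given $\sigma$ and $\mathcal U$, relative to their null law. Then, for large $n$ and all $\sigma,\tau$,
\[
\E_0L_\sigma L_\tau\le Ce^{(1+\delta)Q(\sigma,\tau)/2}.
\]
\end{lemma}

\begin{proof}
The expectation factors over the layers, so consider one layer and put $x=\langle\sigma,\tau\rangle/n$. The graph contributes
\[
\prod_{i<k}\Big(1+\frac{\lambda^2\sigma_i\sigma_k\tau_i\tau_k}{n-d}\Big)\le\exp\Big(\frac{\lambda^2n^2x^2}{2(n-d)}\Big).
\]
For the covariates, fix $\eta>0$ and let
\[
\mathcal U=\Big\{\sum_ju_j^4\le C_0n,\quad\sum_jI_j^2\mu_ju_j^2\le(\kappa+\eta)n\Big\}.
\]
Our assumptions give $\sum_j\mu_j^2=O(n)$. Both sums therefore have variance $O(n)$, and $\PP(\mathcal U)\to1$ for large $C_0$. On $\mathcal U$ we have $\max_j|u_j|/\sqrt n=O(n^{-1/4})$, so the expansion in (A1) applies. It gives
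\[
\int\frac{dP_t}{dP_0}\frac{dP_{t'}}{dP_0}\,dP_0\le\exp\big(Itt'+\langle f,g\rangle\,tt'(t+t')+C(t^4+t'^4)\big).
\]
Let $v$ be an independent copy of $u$, and multiply these bounds over $i$ and $j$ with $t=\sigma_iu_j/\sqrt n$ and $t'=\tau_iv_j/\sqrt n$. The quartic terms sum to $O(1)$ on $\mathcal U$. So the covariates contribute at most $C\,\E[e^{T_0+T_1+T_2};\,u,v\in\mathcal U]$, where
\[
T_0=x\sum_jI_ju_jv_j,\qquad
T_1=\frac{\bar\tau}{\sqrt n}\sum_j\langle f_j,g_j\rangle u_j^2v_j,\qquad
T_2=\frac{\bar\sigma}{\sqrt n}\sum_j\langle f_j,g_j\rangle u_jv_j^2,
\]
and $\bar\sigma,\bar\tau\in[-1,1]$ are the averages of the labels. For fixed $u\in\mathcal U$ and fixed $q$, integrating over $v$ with (A2) gives $\E_ve^{qT_0}\le e^{q^2(\kappa+\eta)nx^2/2}$ and $\E_ve^{qT_1}\le C$. The same bound holds for $T_2$ with $u$ and $v$ exchanged. H\"older's inequality, with exponent $1+\eta$ on $e^{T_0}$, now bounds the contribution by $Ce^{(1+\eta)(\kappa+\eta)nx^2/2}$. Since $s=\lambda^2+\kappa>0$, a small $\eta$ gives the claim.
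\end{proof}

For the upper bound, we give each edge an independent uniform color in $[N]$. It is convenient to compare the colored graph with a \emph{Poisson model}. In one layer, put $\theta=\lambda/\sqrt d$. For each color $q$ and each ordered pair $(i,k)\in[n]^2$, take an independent Poisson variable of mean $d(1+\theta\sigma_i\sigma_k)/(2nN)$. Let $A_q$ be the matrix of these variables plus its transpose. Under $\mathrm H_0$ the term containing $\theta$ is omitted.

Write $r_{ik}=d(1+\theta\sigma_i\sigma_k)/n$. The multigraph $\sum_qA_q$ is simple with probability at least $e^{-d-d^2}$. Conditioned on being simple, it has independent edges of probability $r_{ik}/(1+r_{ik})$, with uniform colors. The squared Hellinger distance from this law to that of the colored original graph is $O(\sum_{i<k} r_{ik}^3)=O(1/n)$. Hence, with $c_0=\prod_ae^{-d_a-d_a^2}$, under either hypothesis and given any $(\sigma,W)$,
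\begin{equation}\label{eq:transfer}
\PP_{\mathrm{original}}(\,\cdot\,)\le c_0^{-1}\,\PP_{\mathrm{Poisson}}(\,\cdot\,)+o(1).
\end{equation}

\begin{proposition}\label{prop:cycles}
Suppose that $\varrho_-\ge1$. Fix an even $L\ge4$, and put $N=L^2$ and $\Sigma_L=\frac14+\frac16+\dots+\frac1L$. There is a statistic $Z$, computable in time $L^{O(L)}$ times a polynomial, with the following property in the Poisson model. Conditionally on $(\sigma,W)$, outside an event of probability $o(1)$,
\[
\E_0Z^2\le16m\Sigma_L+o(1),\qquad\E_1Z\ge\Sigma_L/4,\qquad\Var_1Z\le16em\,\E_1Z+o(1).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Suppose that $\varrho_+<1$, and choose $\delta>0$ with $(1+2\delta)\varrho_+<1$. Let $\tilde\PP_1$ be the alternative conditioned on $\mathcal U$. It is within $o(1)$ of $\PP_1$ in total variation, and its density relative to $\PP_0$ is $\bar L=\E[L_\sigma\mid W]$, the average being over $\sigma$ only. By Lemma~\ref{lem:pair},
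\[
\E_0\bar L^2\le C\,\E e^{(1+\delta)Q/2}=O(1).
\]
Thus $\PP_1(E)\le C\,\PP_0(E)^{1/2}+o(1)$ for all events $E$, which is contiguity.

Suppose that $\varrho_-\ge1$, and reject $\mathrm H_0$ when $Z>\Sigma_L/8$. By Proposition~\ref{prop:cycles}, Chebyshev's inequality and \eqref{eq:transfer}, both error probabilities are at most $Cm/(c_0\Sigma_L)+o(1)$, with $C$ absolute. Since $\Sigma_L\to\infty$, letting $L$ grow slowly enough with $n$ gives a consistent polynomial-time test.
\end{proof}

\section{Moments of the Cycle Statistics}\label{sec:cycles}

In this section we work in the Poisson model, and all moments are conditional on $(\sigma,W)$. Put
\[
h_a=\sqrt{s_a/n}\;\sigma^a,\qquad H=\sum_ah_ah_a^\top,
\]
so that $\M(K)_{ab}=h_a^\top Kh_b$.

\subsection{From the data to independent matrices}

\begin{lemma}\label{lem:matrices}
Fix $\delta\in(0,1)$ and let $N=O(\log n)$. From the data one can compute independent symmetric $mn\times mn$ matrices $X_1,\dots,X_N$ with the following properties for large $n$. Under $\mathrm H_1$, we have $\E X_q=H$ and, for every symmetric $T$,
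\begin{equation}\label{eq:var}
\Var\langle T,X_q\rangle\le\frac{2N}n\mathcal E(T),\qquad
\mathcal E(T)=\sum_a\big[\tr(TG_aTG_a)+\vartheta_a\tr(TD_aTD_a)\big].
\end{equation}
Here $|\vartheta_a|\le1$, and $G_a,D_a$ are supported on the block $(a,a)$, where they equal
\[
G_a=\sqrt{(1+\delta)s_a}\Big(\Id+\frac Cn\big(\sigma^a\sigma^{a\top}+\one\one^\top\big)\Big),\qquad D_a=\sqrt{s_a}\diag(\sigma^a).
\]
Under $\mathrm H_0$, we have $\|\E X_q\|=O(1/n)$, and \eqref{eq:var} holds with all $\vartheta_a=0$.
\end{lemma}

\begin{proof}
The matrices are block diagonal, so consider one layer. Its block is the sum of a graph part and a covariate part. The graph part is $N\theta(A_q-\frac d{nN}\one\one^\top)$. Under $\mathrm H_1$ it has mean $\lambda^2\sigma\sigma^\top/n$, and its inner product with $T$ has variance
\[
\frac{2N\lambda^2}n\sum_{i,k}T_{ik}^2(1+\theta\sigma_i\sigma_k).
\]
This accounts for $\vartheta=\lambda^2\theta/s$. Under $\mathrm H_0$ the mean and the last term vanish.

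The covariate part is zero if $\kappa=0$. Otherwise, fix a small $\eta>0$. For each family, truncate and normalize the score to get a bounded $\phi$ with $\int\phi\,dP_0=0$, $\int\phi^2dP_0=1$ and $\langle\phi,f\rangle^2\ge(1-\eta)I$. By (A1) and boundedness, for all real $t$,
\[
\int\phi\,dP_t=t\langle\phi,f\rangle+O(t^2),\qquad\Big|\int\phi\,dP_t\Big|\le C|t|,\qquad\int\phi^2dP_t\le1+C|t|.
\]
Fix $j$, and let $y_i=\phi_j(B_{ij})$ and $t_j=u_j/\sqrt n$. Given $u_j$, the $y_i$ are independent, with mean vector $\bar y=o_j\sigma+e_j\one$. Here $o_j$ and $e_j$ are the odd and even parts of $t\mapsto\int\phi_j\,dP^j_t$, evaluated at $t_j$. By the symmetry of $u_j$, we have $\E o_je_j=0$. Also
\[
\omega_j:=n\E o_j^2=\mu_j\langle\phi_j,f_j\rangle^2\big(1+O(n^{-1/2})\big),\qquad\E e_j^2\le C\omega_j/n^2 .
\]
Define $Y^j_{ik}=y_iy_k-\E e_j^2$ for $i\ne k$, and $Y^j_{ii}=\omega_j/n$. Then $\E Y^j=\omega_j\sigma\sigma^\top/n$ exactly.

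Let $T^\circ$ be $T$ with its diagonal removed, so that $\langle T,Y^j\rangle-y^\top T^\circ y$ is constant. Given $u_j$, the terms of $y^\top T^\circ y$ that are linear and quadratic in $y-\bar y$ are uncorrelated. Therefore
\[
\Var\langle T,Y^j\rangle\le2\,\E(1+C|t_j|)^2\,\|T\|_F^2+C\,\E\|T^\circ\bar y\|^2+\E(\bar y^\top T^\circ\bar y)^2 .
\]
We have $\|\bar y\|^2\le Cnt_j^2$ and $\|T^\circ\bar y\|^2\le Ct_j^2(\|T\sigma\|^2+\|T\one\|^2+\|T\|_F^2)$. It follows that
\begin{equation}\label{eq:varY}
\Var\langle T,Y^j\rangle\le(2+o(1))\|T\|_F^2+\frac Cn\big(\|T\sigma\|^2+\|T\one\|^2\big).
\end{equation}

The $\omega_j$ are bounded, and $\sum_j\omega_j^2\ge((1-\eta)^2\kappa-o(1))n$. So we can split the covariates into groups $\mathcal J_1,\dots,\mathcal J_N$, each with $\sum_{j\in\mathcal J_q}\omega_j^2\ge(1-3\eta)\kappa n/N$. The covariate part is
\[
F_q=\kappa\,\frac{\sum_{j\in\mathcal J_q}\omega_jY^j}{\sum_{j\in\mathcal J_q}\omega_j^2}.
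\]
Its mean is $\kappa\sigma\sigma^\top/n$, and $\Var\langle T,F_q\rangle$ is at most $N\kappa/((1-3\eta)n)$ times the right side of \eqref{eq:varY}. For $\Pi\succeq0$ we have $\tr(T(\Id+\Pi)T(\Id+\Pi))\ge\|T\|_F^2+2\tr(T\Pi T)$. Adding the two parts therefore gives \eqref{eq:var} when $\eta$ is small.

Under $\mathrm H_0$ we have $\Var\langle T,Y^j\rangle=2\|T^\circ\|_F^2$. The diagonal entries of $\E F_q$ are $\kappa/n$ and the others are $O(n^{-2})$, so $\|\E F_q\|=O(1/n)$.
\end{proof}

We record the consequence
\begin{equation}\label{eq:coercive}
\mathcal E(T)\ge\delta\sum_as_a\|T^{aa}\|_F^2 .
\end{equation}
From now on we write $\mathcal E(T)=\sum_x\epsilon_x\tr(TG_xTG_x)$. The \emph{types} $x$ index the $2m$ pairs $(G_x,\epsilon_x)=(G_a,1)$ and $(D_a,\vartheta_a)$. Under $\mathrm H_0$ only the first $m$ types are used.

\subsection{Correcting the kernel}

The growth of the variance is governed by the matrix
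\[
\B_{xy}=\frac1n\big|\tr(KG_xKG_y)\big| .
\]
Its norm can exceed that of $\V(K)$ if the row norms of $K$ are correlated with the labels. In that case the row norms are themselves informative, and we add them to the kernel.

\begin{lemma}\label{lem:kernel}
If $c$ is attainable, there is a kernel $K$ such that, with probability tending to one,
\[
\alpha:=\|\M(K)\|\ge c,\qquad\|\B\|\le(1+3\delta)\alpha,
\]
and the restriction of $\B$ to the first $m$ types has norm at most $(1+2\delta)c$.
\end{lemma}

\begin{proof}
Let $K_0$ attain $c$. Let $z^{ab}$ be the vector, supported on layer $b$, whose entries are the squared norms of the columns of $K_0^{ab}$. These entries are at most $\|K_0\|^2$. For a constant $\Lambda$ to be chosen, put
\[
K=K_0+\frac\Lambda n\sum_{a,b}z^{ab}z^{ab\top},\qquad\zeta=\frac1n\max_{a,b}|\langle z^{ab},\sigma^b\rangle|\le\|K_0\|^2 .
\]
Perturbations of $K_0$ and $G_a$ of bounded rank and norm change $\B$ by $O(1/n)$. Up to this error, the two diagonal $m\times m$ blocks of $\B$ are entrywise at most $(1+\delta)\V(K_0)$, and the other entries are at most a constant times $\zeta$. This proves the last claim, and shows that
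\[
\|\B\|\le(1+\delta)c+C_1\zeta+o(1),
\]
with $C_1$ independent of $\Lambda$. Next, $\M(K)-\M(K_0)$ is a nonnegative diagonal matrix with an entry at least $\Lambda\zeta^2\min_as_a$. So
\[
\alpha\ge\max\big(c,\ \Lambda\zeta^2\min_as_a-C_2\big),
\]
with $C_2$ independent of $\Lambda$. If $C_1\zeta\le\delta c$, then $\|\B\|\le(1+3\delta)c$. If $C_1\zeta>\delta c$, then $\alpha\ge\|\B\|$, provided that $\Lambda$ was chosen large enough.
\end{proof}

\subsection{The diagram expansion}

For $3\le\ell\le N$, define the cycle statistic
\[
Z_\ell=\frac1{(N)_\ell}\sum_{q_1,\dots,q_\ell\text{ distinct}}\tr(X_{q_1}KX_{q_2}K\cdots X_{q_\ell}K).
\]
Any linear combination of these is affine in each $X_q$. Given the other matrices, its second moment is the square of its mean plus a term $\Var\langle T,X_q\rangle$. Hence replacing the $X_q$, one at a time, by independent matrices with the same mean and with equality in \eqref{eq:var} preserves the mean and can only increase the second moment. The same is true of every statistic that is affine in each $X_q$. For upper bounds we may thus assume that $X_q=H+\sqrt N\tilde X_q$, where the $\tilde X_q$ are i.i.d.\ centered Gaussian symmetric matrices with $\Var\langle T,\tilde X\rangle=\frac2n\mathcal E(T)$. Equivalently,
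\begin{equation}\label{eq:cov}
\E\tilde X_{ik}\tilde X_{i'k'}=\frac1n\sum_x\epsilon_x\big[(G_x)_{ii'}(G_x)_{kk'}+(G_x)_{ik'}(G_x)_{ki'}\big].
\end{equation}

Picture the trace as a necklace of $\ell$ \emph{slots}, with consecutive slots joined by a \emph{link} carrying $K$. Each slot has a left and a right port, one for each index of its matrix. A \emph{diagram} on two necklaces, of lengths $\ell\ge\ell'\ge3$, is a nonempty partial matching between the slots of one and the slots of the other. Each matched pair is joined by two \emph{strands}, in one of the two ways appearing in \eqref{eq:cov}: left to left and right to right, or left to right and right to left.

To define the value $V(\mathcal D)$ of a diagram, place $H$ in each unmatched slot. Give each matched pair a type $x$ and the weight $\epsilon_x/n$, and place $G_x$ on both of its strands. Then sum over all types and all matrix indices.

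Expand every $X_q$ into its mean and its noise. A term has nonzero expectation only if the noisy slots of the two necklaces carry the same set of colors, and this determines a matching. Two independent uniform colorings by distinct colors agree along a given matching of size $k$ with probability $1/(N)_k$. Therefore
\begin{equation}\label{eq:expansion}
\Cov(Z_\ell,Z_{\ell'})=\sum_{\mathcal D}\frac{N^k}{(N)_k}V(\mathcal D),\qquad k=k(\mathcal D)=\text{the number of matched pairs}.
\end{equation}

The links and strands form closed \emph{loops} and open \emph{strings}, the latter ending at unmatched slots. Strands pass between the necklaces and links do not, so each loop has an even number of strands. A loop with two strands is \emph{short}. It joins two matched pairs that are neighbors on both necklaces.

The short loops define a graph of maximum degree two on the matched pairs. If this graph has a cycle, the cycle covers both necklaces. Then $\ell=\ell'$ and the diagram is one of the $2\ell$ rotations and reflections; we call it \emph{aligned}. Otherwise the components are paths, which we call \emph{runs}. A run is specified by its two starting slots, its length and its orientation. So at most $(2\ell^3)^r$ diagrams have $r$ runs.

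\begin{lemma}\label{lem:diagram}
Suppose that $\|\M(K)\|\le\alpha$ and $\|\B\|\le\beta$, with $\alpha,\beta\ge1/2$. A diagram with $k$ matched pairs satisfies
\[
|V(\mathcal D)|\le\beta^k\alpha^{\ell+\ell'-2k}\times
\begin{cases}
2m&\text{if it is aligned},\\
C^rn^{-r/2}&\text{if it has $r$ runs and every slot is matched},\\
C^rn^{-(r+1)/2}&\text{if it has $r$ runs and some slot is unmatched}.
\end{cases}
\]
The constant does not depend on $\ell,\ell'$. The bounds remain true if some unmatched slots hold a summand $h_ah_a^\top$ in place of $H$.
\end{lemma}

\begin{proof}
A short loop between pairs of types $x$ and $y$ has value $\tr(KG_xKG_y)$. So an aligned diagram is bounded by $\tr\B^\ell\le2m\beta^\ell$.

Now suppose that there are $r$ runs. Fix the types of the first and last pairs of each run. Summing over the interior types of a run of $k'$ pairs, its weights and short loops contribute at most $1/n$ times an entry of $\B^{k'-1}$. This is at most $\beta^{k'-1}/n$.

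The unmatched slots form at most $2r$ maximal arcs. An arc of $g$ slots, together with its internal links, equals $\sum_{a,b}\Theta_{ab}h_ah_b^\top$. Here $\Theta$ is a product of $g-1$ copies of $\M(K)$ and possibly some coordinate projections, so $|\Theta_{ab}|\le\alpha^{g-1}$. Fix the indices $a,b$ of each arc. Altogether there are at most $C^r$ choices for what we have fixed.

What remains consists of the $2r$ strands at the ends of the runs, the at most $4r$ links touching them, and at most $4r$ vectors $h_a$. All of these have bounded norm. A string is bounded by the product of the norms along it, and a loop by $mn$ times that product. If $t$ loops remain, we obtain
\[
|V(\mathcal D)|\le C^rn^{t-r}\beta^k\alpha^{\ell+\ell'-2k}.
\]
No remaining loop is short, so each uses at least four of the $2r$ strands, and $t\le r/2$. If some slot is unmatched, one of these strands lies on a string. Then $4t\le2r-1$, and by parity $t\le(r-1)/2$.
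\end{proof}

\subsection{Proof of Proposition~\ref{prop:cycles}}

Apply Lemmas~\ref{lem:matrices} and~\ref{lem:kernel} with $c=1-1/L$ and $\delta=1/(3L)$, and let
\[
Z=\sum_{\ell=4,6,\dots,L}\frac{Z_\ell}\ell .
\]
For $k\le L$ we have $N^k/(N)_k\le(1-1/L)^{-L}\le4$. Since $L$ is fixed, Lemma~\ref{lem:diagram} shows that the diagrams that are not aligned contribute $o(1)$ to \eqref{eq:expansion}. Hence
\begin{equation}\label{eq:varZ}
\Var Z\le16m\sum_\ell\frac{\beta^\ell}\ell+o(1).
\end{equation}
Under $\mathrm H_1$, as each $\ell$ is even,
\[
\E_1Z=\sum_\ell\frac{\tr\M(K)^\ell}\ell\ge\sum_\ell\frac{\alpha^\ell}\ell\ge\frac{\Sigma_L}4 .
\]
We may take $\beta=(1+1/L)\alpha$, so that $\beta^\ell\le e\alpha^\ell$. This gives the bound on $\Var_1Z$.

Under $\mathrm H_0$, first replace each $X_q$ by $X_q^\circ=X_q-\E X_q$. The statistic then has mean zero, and \eqref{eq:varZ} applies with $H=0$ and $\beta=1$, because $(1+2\delta)c\le1$. It remains to check that centering changes $Z$ by $o(1)$ in $L^2$. The difference is a bounded sum of traces, each containing a factor $\E X_q$ of norm $O(1/n)$. A trace with no random factor is $O(n^{1-\ell})$. Any other has the form $\tr(X^\circ_{q_1}K_1\cdots X^\circ_{q_k}K_k)$, with distinct colors and $\prod_i\|K_i\|=O(1/n)$. By \eqref{eq:cov}, its second moment is at most a bounded sum of terms, each with weight $O(n^{-k})$ and at most $k$ loops. It is therefore $O(n^{-2})$. \qed

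\section{Weak Recovery under the Threshold}\label{sec:below}

We state the lower bound in a form that will also apply at the critical point.

\begin{proposition}\label{prop:below}
Suppose that for every $\varepsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{eq:tail}
\E\big[e^{(1+\delta)Q(\sigma,\tau)/2};\ Q(\sigma,\tau)\ge\varepsilon n\big]\to0 .
\end{equation}
Then weak recovery is impossible.
\end{proposition}

If $(1+2\delta)\varrho_+<1$, the left side of \eqref{eq:tail} is $O(e^{-\delta\varepsilon n/2})$. So the proposition implies the first half of Theorem~\ref{thm:rec}.

\begin{proof}
Fix $\varepsilon$ and the corresponding $\delta$, and define $\tilde\PP_1$ and $\bar L$ as in Section~\ref{sec:det}. Under $\tilde\PP_1$, let $\sigma'$ be a fresh sample from the posterior given all the data. By Bayes' rule,
\[
\tilde\PP_1\big(Q(\sigma,\sigma')\ge\varepsilon n\big)=\E_0\Big[\frac{\one\{\bar L>0\}}{\bar L}\,\E\big[L_\sigma L_\tau\one\{Q(\sigma,\tau)\ge\varepsilon n\}\mid W\big]\Big].
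\]
The integrand is at most $\bar L$, so the event $\{\bar L\le\eta\}$ contributes at most $\eta$. By Lemma~\ref{lem:pair}, its complement contributes at most $C/\eta$ times the left side of \eqref{eq:tail}. As $\eta>0$ is arbitrary, the probability tends to zero. Hence $\tilde\E_1\langle\sigma^a,\sigma'^a\rangle^2\le(\varepsilon/s_a+o(1))n^2$.

Let $\hat\Gamma$ be the posterior mean of $\sigma^a\sigma^{a\top}$. Every estimator satisfies
\[
\tilde\E_1\langle\sigma^a,\hat\sigma^a\rangle^2=\tilde\E_1\langle\hat\sigma^a,\hat\Gamma\hat\sigma^a\rangle\le n\,\tilde\E_1\|\hat\Gamma\|_F\le n\big(\tilde\E_1\langle\sigma^a,\sigma'^a\rangle^2\big)^{1/2}.
\]
Removing the conditioning on $\mathcal U$ costs $o(n^2)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Weak Recovery with Colorful Walks}\label{sec:walks}

Let $c>1$ be attainable, and choose $\delta>0$ so small that
\[
w:=\frac{1+3\delta}{(1-\delta)c}<1 .
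\]
Let $\ell$ be the smallest odd integer with $w^\ell\le1/n$, and let $N=\lceil\ell/\delta\rceil$. With $X_q$ and $K$ from Lemmas~\ref{lem:matrices} and~\ref{lem:kernel}, define
\[
\Phi=\frac1{(N)_\ell}\sum_{q_1,\dots,q_\ell\text{ distinct}}KX_{q_1}KX_{q_2}\cdots KX_{q_\ell}K .
\]
Reversing the order of the colors shows that $\Phi$ is symmetric. To compute it, set $\Phi_\emptyset=K$ and $\Phi_U=\sum_{q\in U}\Phi_{U\setminus\{q\}}X_qK$ for $U\subseteq[N]$, and sum over the sets of size $\ell$. There are $2^N=n^{O(1)}$ subsets, so this takes polynomial time.

\begin{lemma}\label{lem:walks}
In the Poisson model under $\mathrm H_1$, conditionally on any $(\sigma,W)$ satisfying the conclusion of Lemma~\ref{lem:kernel}, every layer $a$ has
\[
\E\,h_a^\top\Phi h_a=(\M(K)^{\ell+1})_{aa},\qquad\Var(h_a^\top\Phi h_a)=o(\alpha^{2\ell}),\qquad\E\|\Phi^{aa}\|_F^2\le C\alpha^{2\ell}.
\]
\end{lemma}

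\begin{proof}
The mean follows from independence. For the other claims we use necklaces with $\ell+1$ slots, where slot $0$ is special and uncolored. Take $\beta=(1+3\delta)\alpha$. Since $\alpha\ge c$, we have $\beta/(1-\delta)\le w\alpha^2$. The color factor of a diagram with $k$ pairs is at most $(1-\delta)^{-k}$. So the diagram contributes at most $w^k\alpha^{2\ell+2}$ times the last factor in Lemma~\ref{lem:diagram}. Recall that $\alpha=O(1)$.

For the variance, write $h_a^\top\Phi h_a=\tr(h_ah_a^\top\Phi)$. Slot $0$ holds $h_ah_a^\top$ and is never matched. The variance is thus at most
\[
\alpha^{2\ell+2}\sum_{r\ge1}(C\ell^3)^rn^{-(r+1)/2}=O(\ell^3\alpha^{2\ell}/n).
\]

For the norm, place in slot $0$ an independent matrix $\tilde X_0$ with covariance \eqref{eq:cov}. Then $\E[\tr(\tilde X_0\Phi)^2]=\frac2n\E\,\mathcal E(\Phi)$, and the left side is bounded by the sum over diagrams that match the two slots $0$ to each other. After division by $\alpha^{2\ell+2}$, they contribute as follows.
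\begin{itemize}
\item Every slot is matched. Two such diagrams are aligned, so the total is at most $w^{\ell+1}\big(4m+\sum_{r\ge1}(C\ell^3)^rn^{-r/2}\big)=O(1/n)$.
\item Some slot is unmatched and there is one run. The run contains the special pair, so at most $2k$ such diagrams have $k$ pairs. The total is at most $(C/n)\sum_kkw^k=O(1/n)$.
\item Some slot is unmatched and there are at least two runs. The total is at most $\sum_{r\ge2}(C\ell^3)^rn^{-(r+1)/2}=o(1/n)$.
\end{itemize}
Hence $\E\,\mathcal E(\Phi)\le C\alpha^{2\ell}$, and \eqref{eq:coercive} gives the claim.
\end{proof}

\begin{proof}[Proof of the second half of Theorem~\ref{thm:rec}]
Let $v$ be a unit eigenvector of $\M(K)$ with eigenvalue $\pm\alpha$. Since $\ell+1$ is even, $(\M(K)^{\ell+1})_{aa}\ge v_a^2\alpha^{\ell+1}$. Consider any layer $a$ for which $v_a^2$ is at least a fixed positive constant; some layer has $v_a^2\ge1/m$. Apply Chebyshev's and Markov's inequalities to Lemma~\ref{lem:walks}, and then \eqref{eq:transfer}. We find a constant $\varepsilon>0$ such that, in the original model and with conditional probability at least $1/2$,
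\begin{equation}\label{eq:corr}
\langle\sigma^a,\Phi^{aa}\sigma^a\rangle\ge\varepsilon n\|\Phi^{aa}\|_F>0 .
\end{equation}

The estimator treats every layer in the same way. Write $\Phi^{aa}/\|\Phi^{aa}\|_F=\sum_i\nu_iy_iy_i^\top$ with orthonormal $y_i$, and select $y=y_i$ with probability $\nu_i^2$. Let $\hat\sigma^a$ be $\sqrt n\,y/T$ clipped entrywise to $[-1,1]$, where $T=2(8/\varepsilon^3)^{1/2}$. (If $\Phi^{aa}=0$, output zero.)

Suppose that \eqref{eq:corr} holds. At most $4/\varepsilon^2$ indices have $\nu_i\ge\varepsilon/2$, and together they carry at least $\varepsilon n/2$ of the sum $\sum_i\langle y_i,\sigma^a\rangle^2=n$. So one of them has $\langle y_i,\sigma^a\rangle^2\ge\varepsilon^3n/8$, and it is selected with probability at least $\varepsilon^2/4$. In that event $|\langle\sqrt n\,y,\sigma^a\rangle|\ge2n/T$. Clipping $\sqrt n\,y$ at level $T$ changes it by at most $n/T$ in $\ell^1$ norm. Hence $|\langle\hat\sigma^a,\sigma^a\rangle|\ge n/T^2$, which gives weak recovery.
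\end{proof}

\section{Sharpness for Ising Labels}\label{sec:ising}

Assume the hypotheses of Theorem~\ref{thm:sharp}. Let $\tau$ be an independent copy of $\sigma$, and put $R_a=\langle\sigma^a,\tau^a\rangle$. The vector $R$ is centered with covariance $n\chi^{(n)}$. The entries of $\chi^{(n)}$ are nonnegative, and its diagonal entries are at least one.

\begin{lemma}\label{lem:mgf}
There is $c_1>0$ such that, for all $n$ and all $t\in\mathbb R^m$,
\[
\frac1n\log\E e^{\langle t,R\rangle}\le\frac12|t|^\top\chi^{(n)}|t|-c_1\min(\|t\|^2,\|t\|^4),
\]
where $|t|$ denotes the entrywise absolute value.
\end{lemma}

\begin{proof}
\emph{Case (a).} On a forest, the products $\sigma_i\sigma_k$ along edges are independent, with means $\tanh J_{ik}$. So the spins $\sigma_i\tau_i$ form a zero-field ferromagnetic Ising model with edge correlations $\tanh^2J_{ik}$. All their joint moments are nonnegative, so replacing $t$ by $|t|$ can only increase the left side. Let $t\ne0$ and $Y=\langle|t|,R\rangle$.

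For a nonnegative linear combination of spins in a zero-field ferromagnet, the Lee--Yang theorem and Hadamard factorization give \cite{New}
\[
\E e^{zY}=\prod_k(1+y_kz^2),\qquad y_k>0,\qquad\sum_ky_k=\tfrac12\Var Y .
\]
Infinite couplings are covered by contracting edges. Put $\psi(y)=y-\log(1+y)$, so that $\log\E e^Y=\frac12\Var Y-\sum_k\psi(y_k)$. From $\psi(y)=\int_0^y x(1+x)^{-1}dx$ we get $\psi(z^2y)\le z^4\psi(y)$ for $z\ge1$. Also $\Var Y\ge n\|t\|^2$ and $|Y|\le n\sqrt m\,\|t\|$. Therefore
\[
\sum_k\psi(y_k)\ge z^{-4}\Big(\frac{z^2}2\Var Y-\log\E e^{zY}\Big)\ge nz^{-4}\Big(\frac{z^2\|t\|^2}2-z\sqrt m\,\|t\|\Big).
\]
For $z=\max(1,4\sqrt m/\|t\|)$ the right side is at least $n\|t\|^2/(4z^2)$, as required.

\emph{Case (b).} We use the following form of the cluster expansion \cite{KP}. On a graph with $v$ vertices and degree at most $\Delta$, assign to each connected edge set $\pi$ a complex weight of modulus at most $\epsilon^{|\pi|}$, where $\epsilon\le\epsilon_0(\Delta)$. Then the sum, over all vertex-disjoint families of such sets, of the products of their weights equals $e^\Psi$. Here $\Psi$ is analytic in the weights and $|\Psi|\le C(\Delta)\epsilon v$.

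Give each site $i$ of layer $a$ the measure $e^{t_a\sigma_i\tau_i}/(4\cosh t_a)$ on $\{\pm1\}^2$. It has mass one. Its total variation is at most $2$ when $t$ is real, and also when $t$ is complex with $\max_a|t_a|\le1$. Let the weight of $\pi$ be the integral of
\[
\prod_{\{i,k\}\in\pi}\big(e^{J_{ik}(\sigma_i\sigma_k+\tau_i\tau_k)}-1\big)
\]
against the product of these measures. Its modulus is at most $(4(e^{2J_0}-1))^{|\pi|}$. Expanding the Gibbs weight of $(\sigma,\tau)$ over the edges gives
\[
\frac1n\log\E e^{\langle t,R\rangle}=\sum_a\log\cosh t_a+\varphi(t),\qquad\varphi(t)=\frac{\Psi(t)-\Psi(0)}n .
\]
On $\mathbb R^m$ and on the unit polydisc, $|\varphi|\le CJ_0$, with $C=C(\Delta,m)$. The function $\varphi$ is analytic on the polydisc, is even by the symmetry $\tau\mapsto-\tau$, and has Hessian $\chi^{(n)}-\Id$ at zero. Cauchy's estimates therefore give, for all real $t$,
\[
\Big|\varphi(t)-\frac12t^\top(\chi^{(n)}-\Id)t\Big|\le CJ_0\min(\|t\|^2,\|t\|^4).
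\]
On the other hand, $\sum_a(t_a^2/2-\log\cosh t_a)\ge c(m)\min(\|t\|^2,\|t\|^4)$ for some $c(m)>0$. For small $J_0$ this dominates the error. Finally, $t^\top\chi^{(n)}t\le|t|^\top\chi^{(n)}|t|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\varrho_n=\lambda_{\max}(S^{1/2}\chi^{(n)}S^{1/2})$, so that $\varrho_n\to\varrho$. Let $g$ be a standard Gaussian vector in $\mathbb R^m$. By Lemma~\ref{lem:mgf},
\[
\E e^{Q/2c}=\E\exp\Big(\sum_ag_a\sqrt{\frac{s_a}{nc}}\,R_a\Big)\le\E e^{\varrho_n\|g\|^2/2c},
\]
which is bounded for large $n$ if $c>\varrho$. Thus $\varrho_+\le\varrho$.

For the other direction, fix $r$ and let $K_{ik}=\Gamma_{ik}\one\{\mathrm{dist}(i,k)\le r\}$. This is a kernel, since the degrees are bounded, and $\E\M(K)=\V(K)$. By \eqref{eq:summable}, $\V(K)$ is eventually as close as we wish to $S^{1/2}\chi S^{1/2}$ when $r$ is large. The entries of $\M(K)$ have variance $O(1/n)$. In case (a), this is because each product $\sigma_i\sigma_k$ that appears depends on at most $r$ of the independent edge variables. In case (b), it follows from Dobrushin's covariance estimate \cite{Fol}: for small $J_0$, two such products at distance $r'$ have covariance at most $C(2\Delta)^{-r'}$ in absolute value. Hence $\varrho_-\ge\varrho$.

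Multiplying all the $s_a$ by a constant multiplies both $\varrho_-$ and $\varrho_+$ by that constant, and any strengths can be realized by graphs of large enough degree. So Theorem~\ref{thm:det} forces $\varrho_-\le\varrho_+$, and the three numbers are equal. Theorems~\ref{thm:det} and~\ref{thm:rec} now decide both problems, except for weak recovery at $\varrho=1$.

Let $\varrho=1$ and $\varepsilon>0$. The vector $R$ takes at most $(n+1)^m$ values. Consider a value $nx$ with $q:=\sum_as_ax_a^2\ge\varepsilon$. Chernoff's bound and Lemma~\ref{lem:mgf}, applied with $t=Sx$, give
\[
\PP(R=nx)\le\exp\big(-nq+n\varrho_nq/2-n\eta\big),
\]
where $\eta>0$ depends on $\varepsilon$ but not on $n$ or $x$. On this event $Q=nq$, and $q\le\tr S$. The left side of \eqref{eq:tail} is therefore at most
\[
(n+1)^m\exp\big(n(\delta+|\varrho_n-1|)\tr S/2-n\eta\big).
\]
This tends to zero for small $\delta$, and Proposition~\ref{prop:below} shows that weak recovery is impossible.

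Finally, let $\varrho>1$ and let $\chi$ be irreducible. For a multiple of the kernel above, the vectors $z=z^{ab}$ in Lemma~\ref{lem:kernel} are deterministic, and $\E\langle z,\sigma\rangle^2\le\|z\|^2\|\Gamma\|_F=O(n^{3/2})$. So the correction made in that lemma changes the signal matrix by $o(1)$ in probability. Up to a scalar factor, the signal matrix is then arbitrarily close to $S^{1/2}\chi S^{1/2}$ for large $r$. This matrix is positive semidefinite, and by the Perron--Frobenius theorem its top eigenvalue is simple, with a strictly positive eigenvector. Hence every $v_a^2$ in Section~\ref{sec:walks} is bounded below, and every layer is weakly recovered.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM} 42, 1995.
\bibitem{ALMKZ} B. Aubin, B. Loureiro, A. Maillard, F. Krzakala and L. Zdeborov\'a. The spiked matrix model with generative priors. arXiv:1905.12385, 2019.
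\bibitem{DDW} D. Davis, M. D\'iaz and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
\bibitem{DSMM} Y. Deshpande, A. Montanari, E. Mossel and S. Sen. Contextual stochastic block models. arXiv:1807.09596, 2018.
\bibitem{Fol} H. F\"ollmer. A covariance estimate for Gibbs measures. \emph{J. Funct. Anal.} 46, 1982.
\bibitem{GZCMP} A. Ghasemian, P. Zhang, A. Clauset, C. Moore and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. \emph{Phys. Rev. X} 6, 2016.
\bibitem{GHL} S. Gong, D. Huang and Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173, 2026.
\bibitem{HS} S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem{KP} R. Koteck\'y and D. Preiss. Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.} 103, 1986.
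\bibitem{LKZ} T. Lesieur, F. Krzakala and L. Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. \emph{Allerton}, 2015.
\bibitem{LS} C. Lu and S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. \emph{J. Mach. Learn. Res.} 24, 2023. arXiv:2011.09841.
\bibitem{MN} Z. Ma and S. Nandy. Community detection with contextual multilayer networks. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
\bibitem{MNS1} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{MNS2} E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38, 2018.
\bibitem{New} C. M. Newman. Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.} 41, 1975.
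\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{YS} B. Yan and P. Sarkar. Covariate regularized community detection in sparse graphs. \emph{J. Amer. Statist. Assoc.} 116, 2021.
\bibitem{YLS} X. Yang, B. Lin and S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167, 2024.
\bibitem{YSL} X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.
\end{thebibliography}

\end{document}
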